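# Optimal Recovery from Parameter Jumps for Two-Layered Forgetting Recursive Least Squares with a Bounded Inner Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layered forgetting recursive least squares (TLF-RLS) stores data in an inner layer based on directional forgetting (DF). Its fast convergence has been analyzed for a constant parameter. This study asks how fast it recovers from a parameter jump, and how fast it could recover with the best inner layer. We consider noise-free models with at least two parameters and bounded regressors. The inner layer may be any causal rule that only discards information and keeps its matrix between fixed, suitably separated bounds. Under persistent excitation with a long window $T$ and a sufficiently small level $g$, the optimal worst-case recovery rate is of order $g/T^2$, and an explicit inner layer attains it. With a fixed forgetting factor and regressor norms bounded away from zero, DF attains only $g/T^3$. On every such regressor, its half-life is within a constant factor of that of the normalized gradient method. For known excitation intervals of lengths $T_\ell$ and levels $g_\ell$, under a mild size condition, recovery can be guaranteed exactly when $\sum g_\ell/T_\ell=\infty$. DF guarantees it exactly when $\sum g_\ell/T_\ell^2=\infty$.

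## 1 Introduction

Forgetting allows recursive least squares (RLS) to follow a changing system. A standard design requirement is that the information matrix stay bounded on both sides [1, 2]. The lower bound prevents windup, and the upper bound keeps the estimator responsive. The DF algorithm of Cao and Schwartz [3] meets this requirement without persistent excitation (PE), provided that the regressor norms are bounded above and away from zero [4].

Tsuruhara and Ito [5] build TLF-RLS on this property. An inner DF layer accumulates an augmented regressor matrix, and an outer layer applies exponential forgetting (EF) or reconfiguration EF (ReEF) to it. For a constant parameter, the outer factor sets the convergence rate under finite excitation (FE). This removes the slow convergence of methods based on the normalized gradient (NG). After a jump, however, the stored data are wrong, and [5] examines this case only by simulation. We therefore ask: *how quickly can a bounded inner layer forget a jump, and is DF the right choice for it?*

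The closest results are the following. Manchola et al. [6] study a continuous-time DF memory and prove convergence to a ball whose radius depends on the jumps. Exponential stability under PE is known for general forgetting rules with bounded covariance [1, 2], and the robustness gain in [2, Theorem 3] is of order $T^3/g$. For the continuous-time gradient flow, Chitour, Mason and Prandi [7] determine the worst decay rate and the exact condition for convergence under repeated FE. When the upper excitation bound is proportional to the window length, these are $g/T^3$ and $\sum g_\ell/T_\ell^2=\infty$. These works do not optimize over forgetting rules. We show that DF has the limits of the gradient method, whereas the best bounded rule gains exactly one power of $T$.

The contributions, under the assumptions stated in Section 4, are these:

1) We determine the best worst-case recovery exponent of a bounded causal inner layer up to absolute constants (Theorems 1 and 2).
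2) We show that DF and NG have comparable half-lives on every regressor bounded above and away from zero, and we find the worst case of DF (Theorem 3).
3) We obtain exact recovery conditions for known excitation intervals (Corollary 2).
4) For unknown intervals, we show that a logarithmic loss suffices and that, for two parameters, some loss is unavoidable (Theorems 1 and 4).

Section 2 formulates the problem, and Section 3 gives the proposed inner layers. Section 4 contains the analysis, Section 5 works out two examples, and Section 6 concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|z\|_A^2\triangleq z^\top Az$. Symmetric matrices are ordered as quadratic forms, and $\sigma_{\min},\sigma_{\max}$ are their extreme eigenvalues. In a given plane, $J$ denotes rotation by $\pi/2$.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The parameter jumps at step $k_0\ge0$ to a value $\theta\in\mathbb R^n$, $n\ge2$, so that $y(k+1)=\phi^\top(k)\theta$ for $k\ge k_0$. Dividing by $\sqrt{1+\|\phi(k)\|^2}$ gives
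$$\bar y(k+1)=\psi^\top(k)\theta .$$
The regressor is an arbitrary bounded sequence, so $\|\psi(k)\|^2\le b$ for some $b<1$. Step $0$ is the first step at which the initially accumulated data have full rank.

An inner layer updates the augmented regressor matrix $\Phi$ and the auxiliary vector $X$ by
$$\begin{aligned}\Phi(k+1)&=\bar\Phi(k)+\psi(k)\psi^\top(k),\\ X(k+1)&=\bar\Phi(k)\Phi^{-1}(k)X(k)+\psi(k)\bar y(k+1),\end{aligned}\tag{1}$$
where $\bar\Phi(k)$ is the retained information. The DF layer of [5] is
$$\bar\Phi=\Phi-\mu\frac{\Phi\psi\psi^\top\Phi}{\psi^\top\Phi\psi},\qquad \mu\in(0,1).\tag{2}$$
The outer layer is
$$\begin{aligned}R(k+1)&=\bar R(k)+\Phi^2(k),\\ \hat\theta(k+1)&=\hat\theta(k)-R^{-1}(k+1)\Phi(k)\bigl(\Phi(k)\hat\theta(k)-X(k)\bigr),\end{aligned}\tag{3}$$
where $R(0)>0$ and $0<\bar R(k)\le\lambda R(k)$ for a fixed $\lambda<1$. This covers both EF and ReEF.

**Definition 1.** Fix $0<\alpha\le\beta$ and let $\kappa\triangleq\beta/\alpha$. An inner layer is *admissible* if $\bar\Phi(k)$ is a function of the data $\psi(j),\bar y(j+1)$, $j\le k$, and if, for all data,
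$$0\le\bar\Phi(k)\le\Phi(k),\qquad \alpha I\le\Phi(k)\le\beta I.\tag{4}$$

The rule may be nonlinear and may use the entire history. Define
$$\tilde\theta(k)\triangleq\hat\theta(k)-\theta,\qquad x(k)\triangleq\Phi^{-1}(k)X(k)-\theta,\qquad V(k)\triangleq\|x(k)\|^2_{\Phi(k)}.$$
Continuous-time counterparts of $x$ and $V$ appear in [6]. If the stored data were exact before the jump, then $x(k_0)$ is the old parameter minus the new one. The layer *recovers* if $x(k)\to0$. Its *recovery rate* is
$$\rho(x)\triangleq\liminf_{k\to\infty}\bigl(-k^{-1}\ln\|x(k)\|\bigr).$$

### 2.2 Preliminaries

**Definition 2.** A *schedule* consists of steps $0=t_0<t_1<\cdots$ and levels $g_\ell\ge0$. Its $\ell$th *episode* is $[t_\ell,t_{\ell+1})$, of length $T_\ell$. A regressor *follows* the schedule if
$$\sum_{k=t_\ell}^{t_{\ell+1}-1}\psi(k)\psi^\top(k)\ge g_\ell I\quad\text{for all }\ell .$$
It is *$(T,g)$-PE* if this Gram matrix is at least $gI$ over every $T$ consecutive steps.

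We repeatedly use the following consequence of the Cauchy–Schwarz inequality. For $A,B\ge0$,
$$(A+B)\zeta=A\zeta_1+B\zeta_2\ \Longrightarrow\ \|\zeta\|^2_{A+B}\le\|\zeta_1\|_A^2+\|\zeta_2\|_B^2.\tag{5}$$

**Lemma 1.** Under (4), for all $k\ge k_0$ and $z\in\mathbb R^n$,
$$\|x(k+1)-z\|^2_{\Phi(k+1)}\le\|x(k)-z\|^2_{\bar\Phi(k)}+(\psi^\top(k)z)^2.\tag{6}$$
In particular, $V(k+1)\le\|x(k)\|^2_{\bar\Phi(k)}\le V(k)$.

*Proof.* Equation (1) gives
$$\Phi(k+1)x(k+1)=\bar\Phi(k)x(k).\tag{7}$$
Hence $\Phi(k+1)(x(k+1)-z)=\bar\Phi(k)(x(k)-z)+\psi\psi^\top(-z)$, and (5) applies. ∎

The outer layer cannot accelerate recovery.

**Proposition 1.** Under (4), $\tilde\theta(k)\to0$ if and only if $x(k)\to0$. Moreover,
$$\min\{\rho(x),\tfrac12\ln(1/\lambda)\}\le\rho(\tilde\theta)\le\rho(x).$$

*Proof.* For $k\ge1$, the eigenvalues of $R(k)$ lie between $\alpha^2$ and $\sigma_{\max}(R(0))+\beta^2/(1-\lambda)$. From (3),
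$$R(k+1)\tilde\theta(k+1)=\bar R(k)\tilde\theta(k)+\Phi^2(k)x(k).$$
Solving for $x(k)$ gives $\|x(k)\|\le C(\|\tilde\theta(k)\|+\|\tilde\theta(k+1)\|)$ for a constant $C$. Conversely, (5) gives
$$\|\tilde\theta(k+1)\|^2_{R(k+1)}\le\lambda\|\tilde\theta(k)\|^2_{R(k)}+\beta^2\|x(k)\|^2 .$$
These two inequalities imply all the claims. ∎

It therefore suffices to study $x$.

## 3 Proposed methods

### 3.1 Generation of the augmented regressor matrix

Let $b\le\alpha<\beta$ and $c\triangleq(\beta-\alpha)/b$. We use the room between the two bounds to keep a faint record of past regressors:
$$\Phi(k)=\alpha I+\sum_{j=0}^{k-1}w(k,j)\psi(j)\psi^\top(j).\tag{8}$$
The weights satisfy
$$0\le w(k+1,j)\le w(k,j)\le1,\qquad \sum_{j<k}w(k,j)\le c.\tag{9}$$
Although a sample may enter $\Phi$ with a small weight, its prediction error enters the estimate with full weight.

> **Algorithm 1.** Inner layer with weighted accumulation
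>
> **Step 1:** Let $\vartheta(0)$ be the least squares estimate from the initial data. Set $\Phi(0)=\alpha I$ and $k=0$.
>
> **Step 2:** Pass $\Phi(k)$ and $X(k)=\Phi(k)\vartheta(k)$ to the outer layer (3).
>
> **Step 3:** Compute $\Phi(k+1)$ from (8), and set
> $$\vartheta(k+1)=\vartheta(k)+\Phi^{-1}(k+1)\psi(k)\bigl(\bar y(k+1)-\psi^\top(k)\vartheta(k)\bigr).$$
> **Step 4:** Increase $k$ by one and repeat from Step 2.

**Proposition 2.** Algorithm 1 is an admissible inner layer.

*Proof.* Put $\bar\Phi(k)=\Phi(k+1)-\psi(k)\psi^\top(k)$. Multiplying the update of $\vartheta$ by $\Phi(k+1)$ gives (1). By (8) and (9), $\alpha I\le\Phi(k)\le\beta I$ and $\bar\Phi(k)\ge(\alpha-b)I\ge0$. Since $w(k+1,k)\le1$,
$$\Phi(k)-\bar\Phi(k)\ge\sum_{j<k}\bigl(w(k,j)-w(k+1,j)\bigr)\psi(j)\psi^\top(j)\ge0.\tag{10}$$
∎

If no jump occurs, then $x\equiv0$. Proposition 1 then gives the rate $\frac12\ln(1/\lambda)$ under FE alone, as in [5].

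### 3.2 Selection of the weights

*Scheduled weights.* If the episodes are known, set
$$w(k,j)=\gamma_\ell\triangleq\min\{1,c/T_\ell\}\quad\text{for } t_\ell\le j<k\le t_{\ell+1},$$
and $w(k,j)=0$ otherwise. Thus $\Phi$ accumulates $\gamma_\ell\psi\psi^\top$ during an episode and then restarts from $\alpha I$. Neither the levels nor the jump time are used.

*Schedule-free weights.* Set $w(k,j)=h(k-j)$, where $h\ge0$ is nonincreasing and convex, $h(1)\le1$, and $\sum_{t\ge1}h(t)\le c$. An example is a small multiple of $1/((t+1)\ln^2(t+1))$. In general, this choice requires storing past regressors.

**Remark 1.** The ingredients are classical. They include covariance resetting [8], separate weighting of the data term in the gain update [9], and a regularizing floor as in exponential resetting [10]. The contribution here is the scaling of the weights and its optimality.

**Remark 2.** The usual noise bound is retained. Suppose that the regressor is deterministic and that $\bar y$ carries uncorrelated zero-mean noise of variance at most $\sigma^2$. Since $\bar\Phi\Phi^{-1}\bar\Phi\le\bar\Phi$, induction in (1) shows that the noise entering after step $0$ contributes at most $\sigma^2\Phi^{-1}(k)\le(\sigma^2/\alpha)I$ to the covariance of $x(k)$.

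## 4 Stability analysis

We first analyze the proposed layers and prove a matching bound for all admissible layers. We then treat DF and compare the two. The relevant quantities are
$$\nu_\ell\triangleq\frac{g_\ell}{\alpha}\min\Bigl\{1,\frac{\beta}{bT_\ell}\Bigr\},\qquad \chi_\ell\triangleq\frac{g_\ell}{bT_\ell^2}.$$

**Theorem 1.** Let $b\le\alpha<\beta$, and let the regressor follow a schedule.

(i) With the scheduled weights, for all $k\ge k_0$,
$$\|x(k)\|^2\le\kappa\|x(k_0)\|^2\prod_{\ell:\ k_0\le t_{\ell+1}<k}\bigl(1+(1-\kappa^{-1})\nu_\ell\bigr)^{-1}.$$

(ii) With the schedule-free weights, the layer recovers from every jump if $\sum_\ell g_\ell h(T_\ell)=\infty$.

*Proof.* (i) At $k=t_{\ell+1}$ we have $\Phi(k)\ge(\alpha+\gamma_\ell g_\ell)I$ and $\bar\Phi(k)\le\alpha I$. By Lemma 1,
$$V(k+1)\le\frac{V(k)}{1+\gamma_\ell g_\ell/\alpha}.$$
At all other steps, $V$ does not increase. The claim follows from $\gamma_\ell g_\ell/\alpha\ge(1-\kappa^{-1})\nu_\ell$ and (4).

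(ii) The differences $\Delta(t)\triangleq h(t)-h(t+1)$ are nonnegative and nonincreasing. Hence (10) gives $\Phi(k)-\bar\Phi(k)\ge f(k)I$, where
$$f(k)\triangleq\sum_{\ell:\ t_{\ell+1}\le k}g_\ell\,\Delta(k-t_\ell).$$
By Lemma 1, $V(k+1)\le(1-f(k)/\beta)V(k)$. Telescoping gives $\sum_kf(k)=\sum_\ell g_\ell h(T_\ell)=\infty$, so $V(k)\to0$. ∎

The lower bounds use the following size condition.

**Assumption 1.** For all $\ell$, $T_\ell\ge6n$ and $g_\ell\le bT_\ell/(20n)$.

Taking traces shows that $g_\ell\le bT_\ell/n$ is necessary in any case. The second condition therefore costs only a constant factor.

**Theorem 2.** Consider any admissible inner layer and a schedule satisfying Assumption 1. Let $k_0=t_p$, and suppose that $\nu_\ell\le1/80$ for $\ell\ge p$. For every past and every jump, the regressor has a continuation that follows the schedule from $t_p$ on and satisfies
$$\|x(k)\|\ge\frac12\exp\Bigl(-56\sum_{\ell=p}^{m-1}\nu_\ell\Bigr)\|x(k_0)\|\tag{11}$$
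for all $m\ge p$ and $t_m\le k\le t_{m+1}$.

*Proof.* We may assume $x(k_0)\ne0$. The idea is to keep $x$ near a reference vector $z\ne0$ whose norm never decreases. Let $D(k)\triangleq\|x(k)-z\|^2_{\Phi(k)}$. We first construct a single episode of level $g_\ell$ during which $D$ increases by at most $10\alpha\nu_\ell\|z\|^2$. We omit the index $\ell$.

*(a) $bT\le\beta$.* Keep $z$ fixed and cycle through the coordinate directions. Each occurs at least $T/(2n)$ times, so the amplitudes can be chosen with $\|\psi\|^2\le b$ and Gram matrix exactly $gI$. By (6), $D$ increases by at most $g\|z\|^2=\alpha\nu\|z\|^2$.

*(b) $bT>\beta$.* Set
$$r=\lfloor T/3\rfloor\ge T/4,\qquad \varepsilon^2=\frac{10g}{bT}\le\frac14 .$$
Choose a plane containing $z$, and apply $\psi=\sqrt b\,Jz/\|z\|$ for $r$ steps. Since $\psi^\top z=0$, (6) shows that $D$ does not increase.

At the resulting step $k$, both $\Phi(k)$ and $x(k)$ are already determined, by causality. Replace $z$ by $z\pm\varepsilon Jz$, choosing the sign that makes the cross term in $D(k)$ nonpositive. This does not decrease $\|z\|$, and it increases $D$ by at most
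$$\beta\varepsilon^2\|z\|^2=10\alpha\nu\|z\|^2.$$

With the new $z$, apply $\psi=\sqrt b\,Jz/\|z\|$ for another $r$ steps. In the remaining steps, of which there are at least $T/3$, cycle through an orthonormal basis of the orthogonal complement of the plane, scaled by $\sqrt b$. If $n=2$, repeat the last regressor instead. All these regressors are orthogonal to $z$, so $D$ does not increase again.

The two directions used in the plane form the angle $\arctan\varepsilon$. On the plane, the smallest eigenvalue of the Gram matrix is therefore at least
$$br\bigl(1-(1+\varepsilon^2)^{-1/2}\bigr)\ge b\cdot\frac T4\cdot\frac25\varepsilon^2=g.$$
On the complement it is at least $b\lfloor T/(3n)\rfloor\ge bT/(6n)\ge g$. The episode thus has the required level.

*(c) Concatenation.* Group consecutive episodes into phases, ending a phase as soon as its sum of $\nu_\ell$ reaches $1/80$. The last phase may be infinite. Every phase has sum at most $1/40$. At the beginning of each phase, set $z=x$. Throughout the phase,
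$$\|x(k)-z\|^2\le10\Bigl(\sum_{\text{phase}}\nu_\ell\Bigr)\|z\|^2\le\frac14\|z\|^2.\tag{12}$$
Hence $\|x(k)\|\ge\|z\|/2$, which is at least half the value of $\|x\|$ at the beginning of the phase. At most $80\sum_{\ell=p}^{m-1}\nu_\ell$ phases end before episode $m$. Since $80\ln2<56$, (11) follows. ∎

We now turn to DF.

**Assumption 2.** There is $a>0$ such that $a\le\|\psi(k)\|^2\le b$ for all $k$.

Write $\psi(k)=\sqrt{s(k)}\,u(k)$ with $\|u(k)\|=1$. Under Assumption 2, Lai and Bernstein [4, Theorem 3] show that the DF matrix satisfies
$$\min\{\sigma_{\min}(\Phi(0)),a/\mu\}I\le\Phi(k)\le\max\{\sigma_{\max}(\Phi(0)),b/\mu\}I.$$
Some such assumption is needed: if $u$ is constant and $s(k)\to0$, then $u^\top\Phi(k)u\to0$.

NG, with update $\vartheta(k+1)=\vartheta(k)+\psi(\bar y-\psi^\top\vartheta(k))$, is the inner layer with $\Phi\equiv I$. For both DF and NG, the matrix inversion lemma gives
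$$\bar\Phi^{-1}(k)=\Phi^{-1}(k)+q(k)u(k)u^\top(k).\tag{13}$$
Here $q=\mu/((1-\mu)u^\top\Phi u)$ for DF and $q=s/(1-s)$ for NG. Fix $K\ge1$ such that, for both methods, $s(k)$, $q(k)$ and the eigenvalues of $\Phi(k)$ lie in $[1/K,K]$. It depends only on $\mu,a,b$ and the extreme eigenvalues of the initial DF matrix.

A *path* on $[k_1,k_2]$ is a sequence of the form $z(k+1)=z(k)+v(k)u(k)$ with scalars $v(k)$. Its *energy* is
$$E\triangleq\sum_{k=k_1}^{k_2-1}\Bigl(v(k)^2+(u^\top(k)z(k))^2\Bigr).$$
These notions depend only on the regressor directions, and they control both methods.

**Lemma 2.** Under Assumption 2, the following hold for DF and NG and for every solution $x$ of (7).

(a) If a path starts at $z(k_1)=x(k_1)$, then $\|x(k_2)-z(k_2)\|^2\le3K^2E$.

(b) If every path on $[k_1,k_2]$ satisfies $E\ge\delta\|z(k_2)\|^2$, then $V(k_2)\le(1-\delta/K^2)V(k_1)$.

*Proof.* (a) This is the standard least squares estimate for a Kalman filter with process noise along $u$. Put $e=x-z$. Apply (5) with $A=\Phi^{-1}$, $B=quu^\top$, $\zeta_1=\Phi e$ and $\zeta_2=-(v/q)u$. By (13), this gives
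$$\|e-vu\|^2_{\bar\Phi}\le\|e\|_\Phi^2+v^2/q.$$
Using $z(k+1)$ in (6), we obtain
$$\|e(k+1)\|^2_{\Phi(k+1)}\le\|e(k)\|^2_{\Phi(k)}+v^2/q+s\,(u^\top z(k)+v)^2.$$
The added terms sum to at most $3KE$, and $\Phi(k_2)\ge I/K$.

(b) Define, backward in time,
$$z(k_2)=\Phi(k_2)x(k_2),\qquad z(k)=\bar\Phi(k)\xi(k),\qquad \xi(k)\triangleq\Phi^{-1}(k+1)z(k+1).$$
Then $z(k+1)-z(k)=\psi\psi^\top\xi$, so $z$ is a path with $v=s\,u^\top\xi$. For $U(k)\triangleq\|z(k)\|^2_{\Phi^{-1}(k)}$, (13) gives
$$U(k+1)=\xi^\top\bar\Phi\xi+s(u^\top\xi)^2=U(k)+q\,(u^\top z(k))^2+v^2/s.$$
Therefore $U(k_1)\le U(k_2)-E/K\le(1-\delta/K^2)U(k_2)$. By (7), $z^\top(k)x(k)$ is constant. Hence
$$U(k_2)=V(k_2)=z^\top(k_1)x(k_1)\le\sqrt{U(k_1)V(k_1)}.$$
Combining the last two inequalities proves (b) when $V(k_2)>0$. Otherwise $x\equiv0$, because $\bar\Phi$ is invertible. ∎

For a given regressor, define the *half-life* $\tau$ as the least $N$ such that $V(k+N)\le V(k)/4$ for all $k$ and all solutions of (7). Set $\tau=\infty$ if there is no such $N$.

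**Theorem 3.** Let Assumption 2 hold.

(i) On every regressor,
$$C^{-1}\tau_{\rm NG}\le\tau_{\rm DF}\le C\tau_{\rm NG},\qquad C\triangleq14K^4\lceil\log_2(4K)\rceil.$$

(ii) If the regressor follows a schedule, DF satisfies $V(t_{\ell+1})\le\bigl(1-\chi_\ell/(2K^2)\bigr)V(t_\ell)$ whenever $t_\ell\ge k_0$.

(iii) Let Assumption 1 hold, let $k_0=t_p$, and suppose that $90K^2\chi_\ell\le1/80$ for $\ell\ge p$. Then the conclusion of Theorem 2 holds for DF with $90K^2\chi_\ell$ in place of $\nu_\ell$. The continuation has $\|\psi\|^2=b$.

*Proof.* (i) Suppose that one of the two methods has finite half-life $\tau$. Take any interval $[k_1,k_2]$ of length $\lceil\log_2(4K)\rceil\tau$. For this method, $\|x(k_2)\|\le\|x(k_1)\|/4$.

For any path,
$$\|z(k)\|^2-\|z(k+1)\|^2=-2v\,u^\top z(k)-v^2\le(u^\top z(k))^2,$$
so $\|z(k_1)\|\le\|z(k_2)\|+\sqrt E$. Lemma 2(a) now gives
$$\|z(k_2)\|\le\tfrac14\bigl(\|z(k_2)\|+\sqrt E\bigr)+\sqrt3K\sqrt E.$$
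Thus every path satisfies $\|z(k_2)\|\le3K\sqrt E$. By Lemma 2(b), the other method contracts $V$ on this interval by the factor $1-1/(9K^4)$. A contraction by $1/4$ takes at most $\lceil9K^4\ln4\rceil\le14K^4$ such intervals.

(ii) For a path on $[t_\ell,t_{\ell+1}]$, we have $|u^\top(k)z(t_{\ell+1})|\le|u^\top(k)z(k)|+\sum_j|v(j)|$. Squaring and summing over the episode gives
$$g_\ell\|z(t_{\ell+1})\|^2\le2bT_\ell^2E.$$
Apply Lemma 2(b) with $\delta=\chi_\ell/2$.

(iii) Omit the index $\ell$, and set $r=\lceil T/2\rceil$ and $\varepsilon^2=300g/(bT^3)$. Choose a plane containing $z$. For the first $r$ steps, take
$$u(k)=Jz(k)/\|z(k)\|,\qquad z(k+1)=z(k)+\varepsilon Jz(k).$$
Then keep $z$ fixed and cycle through the complement of the plane, as in Theorem 2. If $n=2$, use $u=Jz/\|z\|$ instead.

The first $r$ directions turn by $\omega=\arctan\varepsilon$ per step. Assumption 1 gives
$$r\ge6,\qquad (r-1)\omega\le\sqrt{75/40}<\pi/2,\qquad \omega^2\ge\frac{\varepsilon^2}{1+\varepsilon^2}\ge0.95\,\varepsilon^2.$$
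By Lemma 3 in Appendix A, the Gram matrix on the plane is at least
$$\frac{b\,r(r^2-1)\omega^2}{3\pi^2}\ge\frac{bT^3\varepsilon^2}{300}=g.$$
At least $T/3$ steps remain, so the complement is excited as before.

The sequence $z$ is a path with $u^\top z=0$ and nondecreasing norm. Each episode adds at most $T\varepsilon^2\|z\|^2=300\chi\|z\|^2$ to its energy. Lemma 2(a), applied from the beginning of a phase, therefore gives (12) with $90K^2\chi_\ell$ in place of $\nu_\ell$. Part (c) of the proof of Theorem 2 completes the argument. ∎

In the next result, the worst-case rate of a layer is the infimum of $\rho(x)$ over all jumps and all $(T,g)$-PE regressors.

**Corollary 1.** Let $T\ge12n$ and $0<g\le bT/(50n)$.

(i) Suppose that $\alpha\ge b$, $\beta\ge2\alpha$, and $\nu\triangleq\frac g\alpha\min\{1,\frac{\beta}{bT}\}\le\frac1{200}$. The best worst-case rate $\rho^*$ among admissible inner layers satisfies
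$$\frac{\nu}{5T}\le\rho^*\le\frac{250\,\nu}{T}.$$
In particular, for $T\ge\beta/b$ it equals $\kappa g/(bT^2)$ up to absolute constants.

(ii) If $T\ge320K^2$, the worst-case rate of DF over regressors satisfying Assumption 2 equals $g/(bT^3)$ up to constants depending only on $K$.

*Proof.* A $(T,g)$-PE regressor follows the schedule $t_\ell=\ell T$, $g_\ell=g$. Theorem 1(i) gives the rate $\ln(1+\nu/2)/(2T)\ge\nu/(5T)$. Theorem 3(ii) gives the rate $g/(4K^2bT^3)$.

Conversely, use episodes of level $g$ and length $L=\lfloor T/2\rfloor\ge0.48T$. Every $T$ consecutive steps contain a complete episode, so any regressor following this schedule is $(T,g)$-PE. Assumption 1 holds. In case (i), $\nu_\ell\le\nu/0.48\le1/80$, and Theorem 2 with $p=0$ bounds the rate by $56\nu_\ell/L\le250\nu/T$. In case (ii), $\chi_\ell\le1/(23T)$, and Theorem 3(iii) bounds the rate by $5040K^2g/(bL^3)$. ∎

**Corollary 2.** Consider a schedule satisfying Assumption 1.

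(i) Let $b\le\alpha<\beta$. There is an admissible layer that recovers from every jump on every regressor following the schedule if and only if $\sum_\ell g_\ell/T_\ell=\infty$.

(ii) For any fixed $\mu\in(0,1)$, DF recovers from every jump on every such regressor satisfying Assumption 2 if and only if $\sum_\ell g_\ell/T_\ell^2=\infty$.

*Proof.* Since $\nu_\ell=\frac{g_\ell}{\alpha T_\ell}\min\{T_\ell,\beta/b\}$, the series $\sum\nu_\ell$ and $\sum g_\ell/T_\ell$ diverge together. Sufficiency follows from Theorems 1(i) and 3(ii).

If the relevant series converges, its terms satisfy the smallness condition of Theorem 2 or Theorem 3(iii) from some index $p$ on. Before $t_p$, cycle through the coordinate vectors scaled by $\sqrt b$. At $t_p$, apply a jump with $x(t_p)\ne0$. The continuation given by the theorem keeps $\|x(k)\|$ bounded away from zero. ∎

**Remark 3.** Corollary 1(ii) keeps $\mu$ fixed, and its constants change with $\mu$. Corollary 2 shows that retuning cannot close the gap. If $g_\ell$ is a positive constant and $T_\ell$ grows linearly, the scheduled layer always recovers, whereas DF can fail for every $\mu$ and every outer layer (3).

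Without knowledge of the episodes, Theorem 1(ii) gives recovery when $\sum g_\ell/(T_\ell\ln^2(T_\ell+1))=\infty$. The last theorem shows that the extra factor cannot simply be removed.

**Theorem 4.** Let $n=2$. Every admissible inner layer fails to recover from some jump on some regressor that has $\|\psi\|^2=b$ and follows a schedule with $\sum_\ell g_\ell/T_\ell=\infty$.

*Proof.* Take $k_0=0$ and $z(0)=x(0)$ with $\|z(0)\|=1$. For independent uniform signs $\eta_k\in\{-1,1\}$, define
$$z(k+1)=z(k)+\eta_k\tan(\omega_k)Jz(k),\qquad \psi(k)=\sqrt b\,\frac{Jz(k+1)}{\|z(k+1)\|}.$$
Divide time into stages $i\ge1$. Stage $i$ has $N_i$ steps with $\omega_k=\delta_i/\sqrt{N_i}$, where $\delta_i=2^{-i}\delta$.

By (6),
$$\|x(k+1)-z(k+1)\|^2_{\Phi(k+1)}\le\|x(k)-z(k+1)\|^2_{\Phi(k)}.$$
The quantities $x(k),z(k),\Phi(k)$ are independent of $\eta_k$, so the cross term has mean zero. Summing over $k$ gives
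$$\mathbb E\|x(k)-z(k)\|^2\le\kappa\Bigl(\prod_{j<k}(1+\tan^2\omega_j)-1\Bigr).$$
Since $\sum\omega_j^2=\delta^2/3$, we can fix $\delta>0$ so that the right-hand side is at most $1/2$ for all choices of $N_i$. On the event of recovery, $\liminf\|x(k)-z(k)\|^2\ge1$. By Fatou's lemma, recovery has probability at most $1/2$.

Within stage $i$, the angle of $\psi$ is a constant plus $\delta_iS_j/\sqrt{N_i}$, where $S_j$ is a simple random walk. By Kolmogorov's inequality, its range exceeds $\pi/2$ with probability at most $16\delta_i^2/\pi^2$. By Lemma 4 in Appendix B, we can choose $N_i$ so that, with probability at least $1-2^{-i}$, the stage contains disjoint intervals on which the empirical variances of the angle sum to at least $1$.

By the Borel–Cantelli lemma, almost surely all but finitely many stages have range at most $\pi/2$ and contain such intervals. Use these intervals as episodes, and fill the gaps with episodes of level zero. By Lemma 3, each such stage contributes at least $4b/\pi^2$ to $\sum g_\ell/T_\ell$. This series thus diverges almost surely, while recovery fails with probability at least $1/2$. Some realization has both properties. ∎

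## 5 Examples

Both examples are evaluated analytically. We take $n=2$ and $\psi(k)=\sqrt b\,[\cos\varphi_k,\ \sin\varphi_k]^\top$.

**Example 1) Uniform rotation.** Let $\varphi_k=\omega k$ with $\omega=\pi/T$ and $T\ge2$, so that the regressor is $(T,bT/2)$-PE. Under DF, the matrix $\Phi=(b/\mu)I$ is invariant. In the rotating frame, the error dynamics are time invariant, with characteristic polynomial
$$\zeta^2-(2-\mu)\cos(\omega)\,\zeta+1-\mu.$$
The dominant root is $1-\frac{2-\mu}{2\mu}\omega^2+O(\omega^4)$. For $T=1000$ and $\mu=0.99$, the inner factor used for jumps in [5], a generic jump decays at a rate of about $5.0\times10^{-6}$.

Now use the scheduled weights with $\alpha=b/\mu$ and $\beta=2\alpha$. Then $\nu_\ell=1$, and Theorem 1 guarantees the rate $\ln(3/2)/(2T)\approx2.0\times10^{-4}$. This is about forty times faster, with the same noise bound and a condition number of at most two.

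**Example 2) Slowing rotation.** Let $\varphi_k=k^{1/3}$, which is not PE. Consider a jump with $0\ne x(k_0)\perp u(k_0)$, and the path from $x(k_0)$ that keeps $z(k)\perp u(k)$. It has
$$|v(k)|=\|z(k)\|\tan(\varphi_{k+1}-\varphi_k).$$
The angle increments are square summable, so the total energy is at most $\|x(k_0)\|^2/(12K^2)$ for large $k_0$. By Lemma 2(a), DF then retains at least half of the error forever.

Successive half-turns form episodes with $T_\ell\sim3\pi^3\ell^2$ and $g_\ell\sim bT_\ell/2$. For the logarithmic weights of Section 3.2, $g_\ell h(T_\ell)$ is of order $1/\ln^2\ell$. By Theorem 1(ii), the schedule-free layer recovers from every jump.

## 6 Conclusion

After a parameter jump, TLF-RLS is no faster than its inner layer, and a DF inner layer has the half-life of the gradient method up to a constant. For long windows and weak excitation, the best admissible layer has worst-case rate of order $\kappa g/(bT^2)$, compared with $g/(bT^3)$ for DF. This determines, up to absolute constants, the trade-off between recovery speed and the ratio $\kappa$ of the bounds on the augmented regressor matrix.

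The lower bounds concern estimators of the form (1) and (3). They range over arbitrary regressors rather than those generated by a particular plant. The exact loss caused by not knowing the episodes, which lies between Theorem 1(ii) and Theorem 4, remains open.

## Appendix A Gram matrices in the plane

**Lemma 3.** Let $u_1,\dots,u_r\in\mathbb R^2$ be unit vectors whose angles $\varphi_i$ lie in an interval of length $\pi/2$. Then
$$\sigma_{\min}\Bigl(\sum_iu_iu_i^\top\Bigr)\ge\frac{4r}{\pi^2}\operatorname{Var}(\varphi),$$
where $\operatorname{Var}(\varphi)=r^{-2}\sum_{i<j}(\varphi_i-\varphi_j)^2$ is the empirical variance.

*Proof.* The trace is $r$. By the Cauchy–Binet formula, the determinant is $\sum_{i<j}\sin^2(\varphi_i-\varphi_j)$. Now use $\sigma_{\min}\ge\det/\operatorname{tr}$ and $|\sin t|\ge2|t|/\pi$ for $|t|\le\pi/2$. ∎

## Appendix B Variances of a random walk

**Lemma 4.** Let $S_1,\dots,S_N$ be a simple symmetric random walk. Let $Q_N$ be the largest sum of empirical variances of $S_j/\sqrt N$ over a family of disjoint subintervals of $\{1,\dots,N\}$. Then $Q_N\to\infty$ in probability.

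*Proof.* We adapt the classical covering proof of Lévy's theorem that Brownian motion has infinite 2-variation (see [11]). For a Brownian motion $W$ and an interval $\mathcal I$, let $\operatorname{Var}_{\mathcal I}W$ be the variance of the sample path under the uniform measure on $\mathcal I$.

Fix $M>0$. By scaling, the probability of the event $\operatorname{Var}_{[t,t+d]}W>Md$ does not depend on $t$ or $d$. It is positive, because this variance dominates the square of a nondegenerate Gaussian variable. Hence, for each $t$, the event occurs for infinitely many $d=2^{-j}$ with positive probability. By Blumenthal's zero–one law, this probability is one.

By Fubini's theorem, almost surely these intervals form a Vitali cover of almost all of $(0,1)$. We can therefore select finitely many disjoint ones in $[0,1]$ with total length greater than $1/2$. Their variances sum to more than $M/2$.

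By Donsker's theorem and the Skorokhod representation, there are copies of the rescaled walks that converge uniformly to $W$ almost surely. Their empirical variances on the selected intervals converge to those of $W$. For these copies, $\liminf Q_N\ge M/2$ almost surely. Since $M$ is arbitrary, the claim follows. ∎
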